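# Strongly Personalized Asynchronous Federated Learning: The Exact Cost of Staleness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study asynchronous federated learning with Moreau Envelope (ME) personalization when the regularization parameter $\lambda$ is small. For $L$-smooth losses and $\lambda\ge 7L$, Toghani, Lee, and Uribe give a rate for PersA-FL-ME in which the staleness $\tau$ affects only a lower-order term. We show that this property is lost when $\lambda$ reaches $L$. For $\lambda\le L$ and any stepsize, however small, there is a smooth loss on which three identical clients that take turns and compute exactly drive the objective to infinity. With the best constant stepsize, the worst-case stationarity error after $T$ updates is $\Theta(\sqrt{\tau/T})$ for every $\tau\ge2$. For identical clients we also determine the rate throughout the transition $L<\lambda\le 2L$. The cost depends on the pattern of the delays as well as their size. If clients arrive in uniformly random order, or if the delays are independent with a positive definite survival function, staleness leaves the leading term again. Our upper bounds hold for every $\lambda>0$, with no assumption of smoothness, bounded gradients, or bounded heterogeneity.

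## 1 Introduction

Personalized federated learning trains a shared model that each client adapts to its own data. In the ME formulation of Dinh et al. [2], a client minimizes its loss plus a quadratic penalty of weight $\lambda$ around the shared model. Smaller values of $\lambda$ give stronger personalization. Toghani et al. [1] introduced an asynchronous method for this problem, PersA-FL-ME, with rate $\mathcal O(1/\sqrt T+\tau^2/T)$ up to local solver error. Their theorem requires $\lambda\ge7L$. The synchronous non-convex analyses in [2, 3] also require $\lambda$ to exceed a multiple of $L$.

These analyses use the smoothness of the envelope, whose constant $\lambda L/(\lambda-L)$ blows up as $\lambda\downarrow L$. Only the negative curvature blows up, however. The positive curvature of a Moreau envelope never exceeds $\lambda$, and a synchronous gradient step needs no other bound. This suggests the question we answer: *does PersA-FL-ME keep its tolerance to staleness under strong personalization?*

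Existing results on delays do not settle it. The sharp non-convex analyses of asynchronous SGD [4, 5, 6] and the optimal time complexities in [7] assume Lipschitz gradients. Results for weakly convex functions [8, 9] assume a lower bound on curvature, which is the bound missing here.

Our proofs use several earlier ideas. Davis and Drusvyatskiy [10] used an envelope as both a potential and a stationarity measure. We do the same with the upper envelope of Lasry and Lions [11]. Virtual iterates come from [12, 4], and the connection between memoryless delays and momentum from [13]. Frequency-domain positivity is classical in control and in Volterra equations [14, 15]. Goujaud et al. [16] interpolated circular orbits to make the heavy-ball method cycle. Our construction starts from a similar orbit and turns it into unbounded ascent.

Our contributions are the following.

- We prove the rate $\mathcal O(\sqrt{(\tau+1)/T})$ under bounded staleness, for every $\lambda>0$ and all lower semicontinuous losses that are bounded below.
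- We show that any constant staleness $\tau\ge2$ can make the objective grow linearly forever, even without noise or heterogeneity. Constant staleness one cannot, for stepsizes up to $1/(2\lambda)$.
- We prove a matching lower bound for all constant stepsizes. It holds for smooth losses in logarithmic dimension.
- We give a Fourier condition on the staleness distribution that restores the rate of [1] for every $\lambda>0$. We prove a similar result for uniformly random arrivals.

**Table 1.** Rates for non-convex ME personalization. Problem constants and local solver errors are omitted. The quantities $L_c$ and $\chi$ are defined in (2) and (7).

| Reference | Schedule | Range of $\lambda$ | Rate |
|---|---|---|---|
| Toghani et al. [1] | bounded staleness | $\lambda\ge7L$ | $\mathcal O(1/\sqrt T+\tau^2/T)$ |
| Theorem 1 | bounded staleness | all | $\mathcal O(\sqrt{(\tau+1)/T})$ |
| Theorem 3 | constant staleness $\tau\ge2$ | $\lambda\le2L$ | $\Omega(\min\{L_c\tau/(\lambda T),\sqrt{\tau/T}\})$ |
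| Theorem 4 | random staleness | all | $\mathcal O(\sqrt{(1+\chi)/T}+(\tau/T)^{2/3})$ |
| Theorem 5 | uniform arrivals, $n$ clients | all | $\mathcal O(1/\sqrt T+n/T)$ |

Section 2 sets up the problem, and Section 3 describes the algorithm and its schedules. Section 4 states the results, and Section 5 concludes. The appendices contain the proofs.

## 2 Problem Setup & Background

### 2.1 Personalization with Moreau Envelopes

There are $n$ clients with losses $f_i:\mathbb R^d\to\mathbb R\cup\{+\infty\}$. For $\lambda>0$, the objective is

$$F(w)=\frac1n\sum_{i=1}^nF_i(w),\qquad F_i(w)=\min_\theta\Big[f_i(\theta)+\frac\lambda2\|\theta-w\|^2\Big].$$

Fix a minimizer $\hat\theta_i(w)$ for each $w$. Let $g_i(w)=\lambda(w-\hat\theta_i(w))$ and $g=\frac1n\sum_ig_i$.

A finite function $\Phi$ is *$\mu$-semiconcave* if $\Phi-\frac\mu2\|\cdot\|^2$ is concave. Its Clarke subdifferential $\partial\Phi(w)$ is then the set of vectors $p$ satisfying

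$$\Phi(v)\le\Phi(w)+\langle p,v-w\rangle+\frac\mu2\|v-w\|^2\quad\text{for all }v.\tag{1}$$

We say that $\Phi$ has *curvature in $[-\ell,\mu]$* if, in addition, $-\Phi$ is $\ell$-semiconcave. Such a function is $\max\{\ell,\mu\}$-smooth.

Each $F_i$ is a minimum of quadratics with Hessian $\lambda I$. Hence $F_i$ and $F$ are $\lambda$-semiconcave, $g_i(w)\in\partial F_i(w)$, and $g(w)\in\partial F(w)$. For $L$-smooth losses, define

$$L_c=\frac{\lambda L}{\lambda-L}\ \text{ if }\lambda>L,\qquad L_c=\infty\ \text{ if }\lambda\le L.\tag{2}$$

When $\lambda>L$, the function $F$ is $L_c$-smooth [1, Appendix C].

### 2.2 Stationarity

For $\lambda\le L$, the function $F$ need not be differentiable. We therefore use its upper envelope

$$U(w)=\max_v\big[F(v)-\lambda\|v-w\|^2\big],$$

and we measure the error of a run by

$$\mathcal E_T=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla U(w^t)\|^2.$$

The vector $\nabla U(w)$ is a Clarke subgradient of $F$ at the nearby point $w+\nabla U(w)/(2\lambda)$. When $F$ is $L_c$-smooth, Lemma 1 below gives

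$$\tfrac12\|\nabla U(w)\|\le\|\nabla F(w)\|\le\Big(1+\frac{L_c}{2\lambda}\Big)\|\nabla U(w)\|.\tag{3}$$

For $\lambda\ge7L$, our measure thus agrees with that of [1] up to absolute constants.

## 3 Algorithm: PersA-FL-ME

We consider Option C of [1] with one local step, server stepsize one, and exact local solutions. At step $t$, client $i_t$ delivers an update computed from the model with index $\Omega(t)\in\{0,\dots,t\}$:

$$w^{t+1}=w^t-\eta\,g_{i_t}\big(w^{\Omega(t)}\big).\tag{4}$$

We compare three schedules. In each, the indices $i_t$ are independent and uniform on $[n]$. We write $s_+=\max\{s,0\}$.

- **Schedule A (bounded staleness).** The sequence $\Omega$ is fixed in advance and satisfies $t-\Omega(t)\le\tau$.
- **Schedule B (random staleness).** Here $\Omega(t)=(t-D_t)_+$. The $D_t$ are independent copies of a nonnegative integer variable $D$, and are independent of the indices.
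- **Schedule C (uniform arrivals).** Every client downloads $w^0$, and downloads again immediately after each of its uploads. The long-run mean staleness is $n-1$.

*Constant staleness* means $\Omega(t)=(t-\tau)_+$. It arises when $n=\tau+1$ clients download as in Schedule C but upload in cyclic order. If the clients are identical, their labels do not matter, so this run is a special case of both Schedule A and Schedule B.

## 4 Convergence Results

Our upper bounds make one assumption on the losses.

**Assumption 1 (Lower Boundedness).** Each $f_i$ is proper and lower semicontinuous, and $f_i\ge f^\star>-\infty$. Moreover, $F(w^0)-f^\star\le\Delta$.

This allows non-convex constraints on the personalized models, such as sparsity or quantization. Subtracting a constant, we take $f^\star=0$. All the upper bounds rest on the following lemma.

**Lemma 1 (Stale Gradients).** Under Assumption 1, $U$ is $2\lambda$-smooth and $F\le U\le2F$. The vector $u=\nabla U(w)$ belongs to $\partial F(w+u/(2\lambda))$. For every $e\in\mathbb R^d$ and every $p\in\partial F(w+e)$,

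$$\langle u,p\rangle\ge\tfrac12\|u\|^2+2\lambda\langle p,e\rangle-2\lambda^2\|e\|^2.\tag{5}$$

Here $e$ is the displacement caused by staleness. With Lipschitz gradients, its effect is of second order. In (5) there is also a first-order term $\langle p,e\rangle$, and the schedule determines how much harm that term can do.

### 4.1 Bounded Staleness (Schedule A)

**Theorem 1 (Upper Bound).** Let Assumption 1 hold, $T\ge\max\{\tau,1\}$, and $\eta=\frac1{4\lambda\sqrt{(\tau+1)T}}$. Under Schedule A,

$$\mathcal E_T\le32\,\lambda\Delta\sqrt{\frac{\tau+1}T}.$$

The proof is in Appendix A. Staleness now multiplies the leading term. The next two theorems, proved in Appendix B, show that this cannot be avoided by the algorithm.

**Theorem 2 (Unbounded Ascent).** There are absolute constants $c,C>0$ with the following property. Let $\tau\ge2$ be an integer, $0<\lambda\le2L$, and $\Delta>0$. Let $\eta>0$ satisfy

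$$\frac C{L_c}\le\eta\tau\le\frac{18}\lambda .$$

Then there is an $L$-smooth loss $f\ge0$ with $\|\nabla f\|^2\le C\lambda\Delta$, in dimension $d\le C\log(2+\frac1{\eta\lambda\tau})$, and a point $w^0$ with $F(w^0)=\Delta$. If every client holds $f$ and the staleness is constant and equal to $\tau$, then for all $t\ge0$:

1. $F(w^t)\ge c\,\eta^2\lambda^2\tau\Delta\,t$;
2. the last coordinate of $\nabla F$ is at least $c\lambda\sqrt{\eta\tau\Delta}$ throughout the ball of radius $c\sqrt{\Delta/\lambda}$ around $w^t$.

For $\lambda\le L$, the lower restriction on $\eta$ disappears. Part 2 shows that the failure does not depend on our choice of stationarity measure. No convex combination of gradients taken near the iterates is small.

The example combines a fast oscillation with a slow drift. Because of the delay, the oscillation repeatedly crosses ridges of $F$, and it gains slightly more height than it loses. The drift carries it onward to higher ridges.

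**Theorem 3 (Lower Bound).** Let $\tau\ge2$, $T\ge\tau$, $0<\lambda\le2L$, and $\Delta>0$. For every $\eta>0$, there are an $L$-smooth loss $f\ge0$ and a point $w^0$ with $F(w^0)\le\Delta$ such that identical clients with constant staleness $\tau$ satisfy

$$\mathcal E_T\ge c\,\Delta\min\Big\{\frac{L_c\tau}T,\ \lambda\sqrt{\frac\tau T}\Big\},\tag{6}$$

where $c>0$ is an absolute constant.

**Corollary 1 (Exact Rate).** In the setting of Theorem 3, the worst-case error of the best constant stepsize equals the right side of (6) up to absolute constants. For $\lambda\le L$, this remains true if the worst case also ranges over heterogeneous clients and all instances of Schedule A.

For $\lambda\le L$ and small $\varepsilon$, reaching $\mathcal E_T\le\varepsilon$ therefore takes $\Theta(\tau\lambda^2\Delta^2/\varepsilon^2)$ updates. Identical clients without staleness need only $\mathcal O(\lambda\Delta/\varepsilon)$ updates, by (1) with $\eta=1/\lambda$. Two steps of staleness square the complexity.

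The condition $\tau\ge2$ in Theorem 2 is necessary.

**Proposition 1 (Staleness One).** Let Assumption 1 hold with $f_1=\dots=f_n$ and $g_1=\dots=g_n$. Under constant staleness one and $\eta\le1/(2\lambda)$,

$$\sup_tF(w^t)\le2\Delta,\qquad\sum_{t\ge1}\|g(w^{t-1})+g(w^t)\|^2\le\frac{8\Delta}\eta .$$

### 4.2 Random Staleness (Schedule B)

Let $S_k=\mathbb P(D\ge k)$ be the survival function of the staleness, and define

$$\chi=-\min_{\omega\in\mathbb R}\sum_{k\ge1}S_k\cos k\omega .\tag{7}$$

We have $0\le\chi\le\mathbb ED$. The sequence $(S_{|k|})_{k\in\mathbb Z}$ is positive definite exactly when $\chi\le1/2$.

**Theorem 4 (Random Staleness).** Let Assumption 1 hold, $\mathbb ED^2\le\tau^2$, and $T\ge\tau\ge1$. Set

$$\eta=\frac1{8\lambda}\min\big\{((1+\chi)T)^{-1/2},\ (\tau^2T)^{-1/3}\big\}.$$

Under Schedule B,

$$\mathcal E_T\le200\,\lambda\Delta\Big[\sqrt{\frac{1+\chi}T}+\Big(\frac\tau T\Big)^{2/3}\Big].$$

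**Corollary 2 (Staleness Distributions).**

1. If $\mathbb P(D=k)$ is nonincreasing in $k\ge0$, then $\chi\le1/2$.
2. If $D$ is uniform on $\{m,\dots,m+m^2-1\}$ with $m\ge1$, then $\chi\le1$.

Both results are proved in Appendix C. The weighted AM–GM inequality gives $(\tau/T)^{2/3}\le1/\sqrt T+\tau^2/T$. Both families therefore recover the rate of [1] for every $\lambda>0$. The first contains the geometric distributions and the uniform distribution on $\{0,\dots,\tau\}$.

The second family shows that more staleness can help. For $\lambda\le L$, constant staleness $m\ge2$ costs $\Theta(\sqrt{m/T})$. Adding an independent uniform delay below $m^2$ lowers the leading term to $\mathcal O(1/\sqrt T)$.

### 4.3 Uniform Arrivals (Schedule C)

In Schedule C, the staleness of an update depends on which client sends it, so Theorem 4 does not apply. Appendix D gives a separate argument.

**Theorem 5 (Uniform Arrivals).** Let Assumption 1 hold and $\eta=\frac1\lambda\min\{\frac1{10\sqrt T},\frac1{2n}\}$. Under Schedule C,

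$$\mathcal E_T\le\frac{480\,\lambda\Delta}{\sqrt T}+\frac{96\,n\lambda\Delta}T.$$

Cyclic and uniform arrivals have the same long-run mean staleness $n-1$. For $\lambda\le L$, $n\ge3$, and $T\ge n^2$, Theorems 3 and 5 separate their worst-case errors by a factor $\Omega(\sqrt n)$.

## 5 Conclusion

Under strong personalization, the worst-case rate of PersA-FL-ME with bounded staleness is $\Theta(\sqrt{\tau/T})$. Constant delays can make the objective increase without bound. Suitably dispersed random delays restore a leading term that is free of staleness.

The results concern one exact local step and constant stepsizes. For $\lambda<L$, the upper bounds require a global solution of a possibly non-convex local problem, although the local problems in our hard instances are strongly convex. The lower bounds apply to (4), and do not cover methods that discard stale updates, such as that of [7]. The dependence on $\chi$ in Theorem 4 is sharp for constant delays $\tau\ge2$, but we have not determined the exact rate for every delay distribution.

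## Appendix A. Bounded Staleness: Upper Bounds

Let $\Phi\ge0$ be $\lambda$-semiconcave, with $p\in\partial\Phi(w)$ and $p'\in\partial\Phi(w')$. We use three consequences of (1):

$$\|p\|^2\le2\lambda\Phi(w),\tag{8}$$

$$\Phi(w+e)\le2\Phi(w)+\lambda\|e\|^2,\tag{9}$$

$$\langle p-p',w-w'\rangle\le\lambda\|w-w'\|^2.\tag{10}$$

For (8), take $v=w-p/\lambda$ in (1). Inequality (9) follows from (1), Young's inequality, and (8). For (10), add two copies of (1). Throughout the appendices, $\kappa=\eta\lambda$.

The next lemma collects standard facts about upper envelopes [11].

**Lemma 2 (Upper Envelope).** Let $\Phi$ be $\mu$-semiconcave and $0<r<1/\mu$. Define $\Phi^{[r]}(w)=\max_v[\Phi(v)-\frac1{2r}\|v-w\|^2]$.

1. The function $\Phi^{[r]}$ has curvature in $[-\frac1r,\frac\mu{1-r\mu}]$. If $-\Phi$ is $\ell$-semiconcave, the lower bound improves to $-\frac\ell{1+r\ell}$.
2. A point $v$ is the maximizer if and only if $(v-w)/r\in\partial\Phi(v)$. In that case $\nabla\Phi^{[r]}(w)=(v-w)/r$.
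3. For every $w$, $\min_\theta[\Phi^{[r]}(\theta)+\frac1{2r}\|\theta-w\|^2]=\Phi(w)$.

*Proof.* We have

$$\Phi(v)-\frac{\|v-w\|^2}{2r}-\frac{\mu\|w\|^2}{2(1-r\mu)}=\Big[\Phi(v)-\frac\mu2\|v\|^2\Big]-\frac{1-r\mu}{2r}\Big\|v-\frac w{1-r\mu}\Big\|^2.$$

The right side is jointly concave in $(v,w)$, so its maximum over $v$ is concave in $w$. This gives the upper curvature bound. The lower bound holds because $\Phi^{[r]}$ is a supremum of quadratics with Hessian $-I/r$. If $-\Phi$ is $\ell$-semiconcave, then $\Phi$ is a supremum of quadratics with Hessian $-\ell I$. The envelope commutes with suprema and maps these to quadratics with Hessian $-\frac\ell{1+r\ell}I$.

The condition in part 2 is the optimality condition of a strongly concave problem. The gradient formula holds because $\Phi(v)-\frac1{2r}\|v-\cdot\|^2$ touches $\Phi^{[r]}$ from below at $w$.

In part 3, the inequality $\ge$ follows from the definition. By part 2, equality holds at $\theta=w-rp$ for any $p\in\partial\Phi(w)$. ∎

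**Proof of Lemma 1.** Since $U=F^{[1/(2\lambda)]}$, Lemma 2 gives the smoothness and the inclusion for $u$. Clearly $U\ge F$. By (1) and (8), $U(w)\le F(w)+\|g(w)\|^2/(2\lambda)\le2F(w)$. Finally, (10) at the points $w+u/(2\lambda)$ and $w+e$ reads

$$\Big\langle u-p,\frac u{2\lambda}-e\Big\rangle\le\lambda\Big\|\frac u{2\lambda}-e\Big\|^2.$$

After expansion the terms $\langle u,e\rangle$ cancel, and (5) remains. ∎

Taking $e=0$ in (5) gives $\|u\|\le2\|p\|$, the first inequality in (3). The second follows from the inclusion for $u$.

**Proof of Theorem 1.** Let $G_t=g_{i_t}(w^{\Omega(t)})$, $e^t=w^{\Omega(t)}-w^t$, and $M=\max_{t\le T}\mathbb EU(w^t)$. The number $M$ is finite because there are finitely many trajectories. By (8),

$$\mathbb E\|g(w^{\Omega(t)})\|^2\le\mathbb E\|G_t\|^2\le2\lambda M,\qquad\mathbb E\|e^t\|^2\le2\lambda M\eta^2\tau^2.$$

The conditional mean of $G_t$ given the past is $g(w^{\Omega(t)})\in\partial F(w^t+e^t)$. Smoothness of $U$, inequality (5), and Cauchy–Schwarz give

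$$\mathbb EU(w^{t+1})\le\mathbb EU(w^t)-\frac\eta2\mathbb E\|\nabla U(w^t)\|^2+\kappa^2M(4\tau+4\kappa\tau^2+2).$$

Since $\kappa\tau\le1/4$, the last term is at most $5\kappa^2(\tau+1)M\le M/(2T)$. Hence, for every $m\le T$,

$$\mathbb EU(w^m)+\frac\eta2\sum_{t<m}\mathbb E\|\nabla U(w^t)\|^2\le2\Delta+\frac M2.$$

Maximizing over $m$ gives $M\le4\Delta$. Taking $m=T$ then gives $\mathcal E_T\le8\Delta/(\eta T)$. ∎

**Proof of Proposition 1.** Write $g^t=g(w^{t_+})$, so that $w^{t+2}=w^t-\eta(g^{t-1}+g^t)$. Let

$$V_t=F(w^t)+F(w^{t+1})+\frac\eta2\|g^{t-1}\|^2.$$

Apply (1) from $w^t$ to $w^{t+2}$, and use

$$2\langle g^t,g^{t-1}+g^t\rangle=\|g^{t-1}+g^t\|^2+\|g^t\|^2-\|g^{t-1}\|^2.$$

This gives $V_{t+1}\le V_t-\frac\eta2(1-\kappa)\|g^{t-1}+g^t\|^2$. Applying (1) to the first step gives $V_0\le2\Delta$. Both claims follow. ∎

## Appendix B. Constant Staleness: Lower Bounds

In this appendix, $c$ and $C$ are positive absolute constants that may change between occurrences. Subscripted constants are absolute and fixed. We construct an ascending orbit, make it reachable from the algorithm's initialization, and then rescale.

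### B.1 A Sine Polynomial

**Lemma 3.** There is $c_0\in(0,1]$ with the following property. For every $N\ge2$, there are a point $s_*\in[0.9,1.1]$ and a function $A(s)=\sum_ja_j\sin(\xi_js)$ with at most $C\log N$ terms, where $a_j>0$, $\sum_ja_j=2$, and $\xi_j\in[\pi,4\pi]$, such that

$$A(s_*-\zeta)-A(s_*)\ge\frac{c_0}N\zeta+c_0\min\{1,\zeta^2\}\qquad\text{for }|\zeta|\le N.\tag{11}$$

*Proof.* Let $B(s)=\sin\frac{3\pi s}2+\sin\frac{7\pi s}2$ and $J=(0.9,1.1)$. Then

$$B(1+x)=-\cos\tfrac{3\pi x}2-\cos\tfrac{7\pi x}2 .$$

So $B''\ge2$ on $J$, and $B$ attains its minimum $-2$ exactly on $1+4\mathbb Z$.

Let $A_0(s)=\frac{\sin\delta s}{\delta s}B(s)$. We claim that for a small absolute $\delta\in(0,1)$,

$$A_0''\ge1\ \text{ on }J,\qquad A_0(1)<\inf_{s\notin J}A_0(s).\tag{12}$$

On $[-2,2]$ this follows because $A_0\to B$ in $C^2$ as $\delta\to0$. For $|s|\ge2$ and small $\delta$,

$$|A_0(s)|\le2\,\frac{\sin2\delta}{2\delta}<2\,\frac{\sin\delta}\delta=-A_0(1).$$

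Fix such a $\delta$. Both inequalities in (12) persist, with halved margins, under small $C^2$ perturbations. Hence there are absolute $\varepsilon_0,c_1>0$ with the following property. Every $\tilde A$ within $\varepsilon_0$ of $A_0$ in $C^2([-2N,2N])$ has a minimizer $s_*\in J$, and on that interval

$$\tilde A(s)-\tilde A(s_*)\ge c_1\min\{1,(s-s_*)^2\}.$$

We now sample frequencies, as in [17]. Draw $\nu_1,\dots,\nu_m$ independently and uniformly from $[0,\delta]$, and set $A(s)=\frac1m\sum_k\cos(\nu_ks)B(s)$. The product formula shows that $A$ has the required form, with $4m$ terms. Also $\mathbb EA=A_0$.

The functions $\cos(\nu_ks)B(s)$ and their first three derivatives are bounded by an absolute constant. Apply Hoeffding's inequality on a grid of $CN$ points. For some $m\le C\log N$, it gives a realization within $\varepsilon_0/2$ of $A_0$ in $C^2([-2N,2N])$.

Finally, take $\tilde A(s)=A(s)+c_0s/N$ with $c_0\le\min\{1,c_1\}$ small enough. Its growth inequality at $s=s_*-\zeta$ implies (11). ∎

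### B.2 An Ascending Orbit

Fix $\tau\ge2$ and $\mu\in(0,1/12]$. Apply Lemma 3 with $N=24/(c_0\mu)$, and set

$$h=\frac{s_*}{\tau+1/2},\qquad\sigma^2=\frac{c_0}{2N}=\frac{c_0^2\mu}{48},\qquad b_j=\frac{a_jh}{2\sin(h\xi_j/2)}.$$

Since $\tau\ge2$, we have $h\xi_j/2\le0.88\pi$. Therefore $0<b_j\le Ca_j$. Define the curve

$$Z(s)=\Big(\big(\sqrt{b_j}\cos\xi_js,\ \sqrt{b_j}\sin\xi_js\big)_j,\ -\sigma s\Big).$$

It satisfies $\|Z'\|,\|Z''\|\le C$. For $t\in\mathbb Z$, put

$$z^t=Z(th),\qquad p^t=\frac{z^{t+\tau}-z^{t+\tau+1}}h,\qquad\text{so that}\qquad z^{t+1}=z^t-hp^{t-\tau}.$$

**Lemma 4.** There is a $C$-Lipschitz function $P$ with curvature in $[-C,2\mu]$ such that, for all $t\in\mathbb Z$,

$$\nabla P(z^t)=p^t,\qquad P(z^t)=P(z^0)+\sigma^2ht.$$

*Proof.* For $t,k\in\mathbb Z$, let $\zeta=(t-k)h$. The norm $\|p^t\|\le C$ does not depend on $t$, and $\|p^t-p^k\|\le C\min\{1,|\zeta|\}$. Fix an absolute $r\in(0,1]$ such that

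$$\frac r2\|p^t-p^k\|^2\le c_0\min\{1,\zeta^2\}.\tag{13}$$

The trigonometric coordinates contribute the following amount to $\langle p^k,z^t\rangle$:

$$\sum_j\frac{b_j}h\big[\cos\xi_j(\tau h-\zeta)-\cos\xi_j(\tau h+h-\zeta)\big]=A(s_*-\zeta).$$

The last coordinate of $p^k$ is $\sigma$. Therefore

$$\langle p^k,z^t-z^k\rangle=A(s_*-\zeta)-A(s_*)-\sigma^2\zeta.$$

Let $H$ be the Huber function equal to $\mu y^2/2$ for $|y|\le1/\mu$ and to $|y|-1/(2\mu)$ otherwise. Set $v^k=z^k+rp^k$ and

$$P_k(z)=\sigma^2hk+\langle p^k,z-v^k\rangle+H\big((z-v^k)_{\rm last}\big).$$

Since $\langle p^k,p^t-p^k\rangle=-\frac12\|p^t-p^k\|^2$ and $2\sigma^2=c_0/N$,

$$P_k(v^t)-P_t(v^t)=A(s_*-\zeta)-A(s_*)-\frac{c_0}N\zeta-\frac r2\|p^t-p^k\|^2+H(\sigma\zeta).$$

This is nonnegative for $|\zeta|\le N$, by (11) and (13). For $|\zeta|>N$, the terms before $H$ sum to at least $-6|\zeta|/N$. Moreover,

$$H(\sigma\zeta)\ge\tfrac12\min\{\mu\sigma^2\zeta^2,\sigma|\zeta|\}\ge6|\zeta|/N,$$

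because $\mu\sigma^2N^2=12$ and $\sigma N=\sqrt{12/\mu}\ge12$. Thus $P_k(v^t)\ge P_t(v^t)$ for all $k$ and $t$.

The functions $P_k$ are uniformly Lipschitz and $\mu$-semiconcave. So $\underline P=\inf_kP_k$ is finite, $C$-Lipschitz, and $\mu$-semiconcave. It satisfies $\underline P(v^t)=\sigma^2ht$ and $p^t\in\partial\underline P(v^t)$.

Let $P=\underline P^{[r]}$. By Lemma 2, it has the stated curvature and Lipschitz bounds, and the maximizer at $z^t$ is $v^t$. Hence $\nabla P(z^t)=p^t$ and $P(z^t)=\sigma^2ht-\frac r2\|p^0\|^2$. ∎

### B.3 Initialization

The first $\tau+1$ updates of the algorithm all use the gradient at $w^0$. One more coordinate lets us steer these updates onto the orbit.

**Lemma 5.** There are a $C_1$-Lipschitz function $R$ with curvature in $[-C_1,5\mu]$, in dimension at most $C\log(1/\mu)$, and a point $w^0$ with $R(w^0)=0$, such that the iterates $w^{t+1}=w^t-h\nabla R(w^{(t-\tau)_+})$ satisfy

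$$R(w^t)\ge\sigma^2ht-C_1/\mu\qquad\text{for all }t\ge0.$$

*Proof.* Let $\psi_0(s)=Z(s)-z^\tau-(\tau h-s)p^0$. It vanishes at $\tau h$ and at $(\tau+1)h<2$, and $\|\psi_0''\|\le C$. Between these two zeros we therefore have $\|\psi_0'\|\le Ch$ and $\|\psi_0\|\le Ch^2$.

Multiply $\psi_0$ by a smooth cutoff that equals one on $[0,\tau h]$ and vanishes outside $[-1,(\tau+1)h]$. On the last interval of length $h$, its first two derivatives can be taken of orders $h^{-1}$ and $h^{-2}$. The product $\psi$ then satisfies $\|\psi'\|,\|\psi''\|\le C$, and $\psi(th)=\psi_0(th)$ for integers $0\le t\le\tau+1$.

Let $G\ge1$ be an absolute Lipschitz bound for $P$. Choose an absolute $b\ge2$ so that $\gamma(x)=\psi(x/b)$ satisfies $\|\gamma'\|,\|\gamma''\|\le1/G$. Define

$$R(z,x)=P(z+\gamma(x))-P(z^0)+\phi(x).$$

Here $\phi$ is the $C^1$ function with $\phi(0)=0$ and $\phi'(0)=-b-\langle p^0,\gamma'(0)\rangle\le-1$, whose second derivative is

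- $-1$ on $[-b,2b]$;
- $\mu$ from $2b$ until $\phi'$ reaches zero;
- zero elsewhere.

Then $|\phi'|\le C$ everywhere, and $\phi\ge-C/\mu$ on $[0,\infty)$. Also $\partial_xR\le0$ whenever $x\ge0$. Indeed, $\phi'\le-1$ on $[0,2b]$, while beyond $2b$ we have $\gamma'=0$ and $\phi'\le0$.

The function $R$ has a Lipschitz gradient. Almost everywhere, its second derivative along a unit vector $(\dot z,\dot x)$ is

$$\nabla^2P[\dot z+\gamma'\dot x,\ \dot z+\gamma'\dot x]+\big(\langle\nabla P,\gamma''\rangle+\phi''\big)\dot x^2.$$

The first term lies in $[-C,4\mu]$ and the second in $[-2,\mu]$. This proves the curvature bounds.

Write $w^t=(\hat z^t,x^t)$ and start at $w^0=(z^\tau+\tau hp^0,\,0)$. We claim that

$$\hat z^t+\gamma(x^t)=z^t\qquad\text{for all }t\ge0.\tag{14}$$

This holds at $t=0$, so $\nabla R(w^0)=(p^0,-b)$. For $t\le\tau+1$ we then have $w^t=(z^\tau+(\tau-t)hp^0,\ bth)$, and (14) follows from the definition of $\psi_0$.

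The sequence $x^t$ is nondecreasing, so $\gamma(x^t)=0$ for $t\ge\tau+1$. For such $t$, induction gives $\hat z^{t+1}=z^t-hp^{t-\tau}=z^{t+1}$. This proves (14). Hence $R(w^t)=\sigma^2ht+\phi(x^t)\ge\sigma^2ht-C/\mu$. ∎

### B.4 Proofs of the Lower Bounds

We first record how to recover a loss from an envelope. Suppose that $\lambda\le2L$ and that $F\ge0$ has curvature in $[-\ell,\lambda/3]$, with $\ell\le L_c$ finite. Let $f=F^{[1/\lambda]}\ge0$.

By Lemma 2, the Moreau envelope of $f$ is $F$, and $f$ has curvature in $[-\frac{\lambda\ell}{\lambda+\ell},\frac\lambda2]\subseteq[-L,L]$. So $f$ is $L$-smooth, its local problems are strongly convex, and $g=\nabla F$. Every gradient of $f$ is also a gradient of $F$. It therefore suffices to construct $F$.

**Proof of Theorem 2.** Let $\Psi(s)=s$ for $s\ge1/\mu$, and $\Psi(s)=\frac1{2\mu}+\frac\mu2s_+^2$ otherwise. Then $\Psi\ge0$, $0\le\Psi'\le1$, and $0\le\Psi''\le\mu$. Add a last coordinate $y$, and define

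$$\hat F(w,y)=\Psi\Big(R(w)+\frac\sigma2y+\frac{C_1+2}\mu\Big).$$

This function is $C$-Lipschitz and has curvature in $[-C_1,C_2\mu]$ for an absolute $C_2$.

Run the delayed iteration on $\hat F$ with stepsize $h$ from $(w^0,0)$. By induction, its iterates are $(w^t,-\sigma ht/2)$, with $w^t$ as in Lemma 5. Indeed, at these points the argument of $\Psi$ is at least $2/\mu+\frac34\sigma^2ht$, so $\Psi$ acts as the identity near them.

Consequently, the value of $\hat F$ starts at $(C_1+2)/\mu$ and is at least $\frac34\sigma^2ht$ at step $t$. Since the argument of $\Psi$ is $C$-Lipschitz, we also have $\partial_y\hat F=\sigma/2$ within distance $c/\mu$ of every iterate.

Now choose

$$\mu=\min\Big\{\frac1{12},\frac{\eta\lambda}{3C_2h}\Big\},\qquad\varrho^2=\frac{\eta\mu\Delta}{(C_1+2)h},\qquad F(\cdot)=\frac{h\varrho^2}\eta\,\hat F(\cdot/\varrho).$$

The iterates of $F$ with stepsize $\eta$ are $\varrho$ times those of $\hat F$, and the initial value is $\Delta$. The curvature of $F$ lies in $[-C_1h/\eta,\lambda/3]$. Since $h\le1.1/\tau$, the hypothesis on $\eta$ gives $C_1h/\eta\le L_c$. So $F$ is the envelope of an $L$-smooth loss.

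Write $\asymp$ for equality up to absolute constants. Since $\eta\lambda\tau\le18$, we have $h\asymp1/\tau$ and $\sigma^2\asymp\mu\asymp\eta\lambda\tau$. The ascent per step, the slope in the last coordinate, and the radius are therefore of orders

$$\frac{h\varrho^2}\eta\,\sigma^2h\asymp\eta^2\lambda^2\tau\Delta,\qquad\frac{h\varrho\sigma}\eta\asymp\lambda\sqrt{\eta\tau\Delta},\qquad\frac\varrho\mu\asymp\sqrt{\frac\Delta\lambda}.$$

The Lipschitz constant is at most $Ch\varrho/\eta\asymp\sqrt{\lambda\Delta}$. The dimension is at most $C\log(1/\mu)$. ∎

**Proof of Theorem 3.** Let $F_G$ be the Huber function on $\mathbb R$ with curvature $\lambda/3$ and maximal slope $G$. Its linear branches are $|w|\ge3G/\lambda$. On them, Lemma 2 gives $|U'(w)|=G$.

Set $\eta_0=\max\{\frac C{L_c\tau},\frac1{\lambda\sqrt{\tau T}}\}$, with $C$ from Theorem 2. We consider three ranges of $\eta$.

*Case 1: $\eta\le\eta_0$.* Use $F_G$ with $G^2=\Delta/(\frac3{2\lambda}+\eta T)$ and $w^0=3G/\lambda+\eta GT$. Then $F_G(w^0)=\Delta$, and the first $T$ iterates stay on a linear branch. Thus

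$$\mathcal E_T=G^2\ge\frac\Delta3\min\Big\{\lambda,\frac1{\eta_0T}\Big\},$$

which implies (6).

*Case 2: $\eta_0<\eta\le18/(\lambda\tau)$.* Use the instance of Theorem 2. The vector $u=\nabla U(w^t)$ equals $\nabla F(w^t+u/(2\lambda))$. If this point lies in the ball of part 2, then $\|u\|^2\ge c\,\eta\lambda^2\tau\Delta$. Otherwise $\|u\|^2\ge c\lambda\Delta$. Both bounds are at least $c\lambda\Delta\sqrt{\tau/T}$.

*Case 3: $\eta>18/(\lambda\tau)$.* Use $F_G$ with $G^2=2\lambda\Delta/3$ and $w^0=3G/\lambda$. The variable $x^t=\lambda w^t/(3G)$ obeys

$$x^{t+1}=x^t-\beta\,\mathrm{clip}_{[-1,1]}\big(x^{(t-\tau)_+}\big),\qquad x^0=1,\qquad\beta=\frac{\eta\lambda}3>\frac6\tau.$$

Let $m=\lceil2/\beta\rceil\le\lceil\tau/3\rceil\le\tau/2$. Suppose that $x^{s_+}\ge1$ for $t-\tau\le s\le t$ and that $x^{t+1}<1$. This holds at $t=0$.

Then $x^{t+1+j}<1-j\beta$ for $0\le j\le\tau$, and each later step raises $x$ by at most $\beta$. So $x^{t+1+j}\le-1$ for $m\le j\le2\tau-m$, a run of at least $\tau+1$ iterates. When this run ends, the argument repeats with signs reversed.

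Thus each stretch of $m\le\tau/2$ uncontrolled iterates is followed by at least $\tau+1$ iterates on a linear branch. Since $T\ge\tau$, we get $\mathcal E_T\ge G^2/2=\lambda\Delta/3$. ∎

**Proof of Corollary 1.** Theorem 3 gives the lower bound, and Theorem 1 gives the upper bound $\mathcal O(\lambda\Delta\sqrt{\tau/T})$. For $L_c<\infty$ and identical clients, the other upper bound is standard (cf. [4, 5]). With $G_t=\nabla F(w^{\Omega(t)})$, smoothness gives

$$F(w^{t+1})\le F(w^t)-\frac\eta2\|\nabla F(w^t)\|^2-\frac\eta2(1-\eta L_c)\|G_t\|^2+\frac{\eta L_c^2}2\|w^t-w^{\Omega(t)}\|^2.$$

Moreover, $\sum_{t<T}\|w^t-w^{\Omega(t)}\|^2\le\eta^2\tau^2\sum_{t<T}\|G_t\|^2$. Sum with $\eta=1/(2L_c\tau)$ and use (3). This gives $\mathcal E_T\le16L_c\tau\Delta/T$. ∎

## Appendix C. Random Staleness

**Proof of Theorem 4.** Write $g^t=g(w^{t_+})$ for $t\in\mathbb Z$, and $G_t=g_{i_t}(w^{\Omega(t)})$. Let $\mathbb E_t$ denote conditional expectation before $(i_t,D_t)$ is drawn. Then $\mathbb E_tG_t=\sum_{k\ge0}\mathbb P(D=k)g^{t-k}$. Define

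$$e^t=\eta\sum_{k\ge1}S_kg^{t-k},\qquad\bar w^t=w^t-e^t,\qquad u^t=\nabla U(\bar w^t).$$

Since $e^{t+1}-e^t=\eta(g^t-\mathbb E_tG_t)$, we have

$$\bar w^{t+1}=\bar w^t-\eta g^t-\eta(G_t-\mathbb E_tG_t).$$

Let $M=\max_{t\le T}\mathbb EF(w^t)<\infty$. By (8), both $\mathbb E\|g^t\|^2$ and $\mathbb E\|G_t\|^2$ are at most $2\lambda M$. Since $\sum_{k\ge1}S_k=\mathbb ED\le\tau$, we also have $\mathbb E\|e^t\|^2\le2\lambda M\eta^2\tau^2$. Smoothness of $U$ and (5) give

$$\mathbb EU(\bar w^{t+1})\le\mathbb EU(\bar w^t)-\frac\eta2\mathbb E\|u^t\|^2-2\kappa\,\mathbb E\langle g^t,e^t\rangle+4M(\kappa^2+\kappa^3\tau^2).\tag{15}$$

We bound the first-order terms together. For $m\le T$,

$$\frac1\eta\sum_{t=0}^{m-1}\langle g^t,e^t\rangle=\frac1{2\pi}\int_0^{2\pi}\Big(\sum_{k\ge1}S_k\cos k\omega\Big)\Big\|\sum_{t=0}^{m-1}g^t\mathrm e^{\mathrm it\omega}\Big\|^2d\omega+\sum_{t=0}^{m-1}\langle g^t,g^0\rangle\sum_{k>t}S_k .$$

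By (7) and Parseval's identity, the integral term is at least $-\chi\sum_{t=0}^{m-1}\|g^t\|^2$. Also $\sum_{t\ge0}\sum_{k>t}S_k=\mathbb E[D(D+1)/2]\le\tau^2$. The expectation of the right side is therefore at least $-2\lambda M(\chi T+\tau^2)$.

Summing (15) now gives

$$\mathbb EU(\bar w^m)+\frac\eta2\sum_{t<m}\mathbb E\|u^t\|^2\le U(\bar w^0)+4M\big[\kappa^2(1+\chi)T+\kappa^2\tau^2+\kappa^3\tau^2T\big].\tag{16}$$

The three terms in brackets are at most $1/64$, $1/64$, and $1/512$. By Lemma 1, (8), and (9), $U(\bar w^0)\le4\Delta+2\lambda\|e^0\|^2\le4.1\Delta$. So the right side of (16) is at most $4.1\Delta+M/7$.

By (9), $\mathbb EF(w^m)\le2\,\mathbb EU(\bar w^m)+M/32$. Maximizing over $m$ gives $M\le13\Delta$. Hence $\sum_{t<T}\mathbb E\|u^t\|^2\le12\Delta/\eta$.

Finally, $\|\nabla U(w^t)\|^2\le2\|u^t\|^2+8\lambda^2\|e^t\|^2$, and

$$8\lambda^2\,\mathbb E\|e^t\|^2\le208\,\lambda\Delta\kappa^2\tau^2\le\frac\Delta{\eta T}.$$

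Thus $\mathcal E_T\le25\Delta/(\eta T)$, which implies the claim. ∎

**Proof of Corollary 2.** Let $D$ be uniform on $\{m,\dots,m+K-1\}$. Averaging Dirichlet kernels gives

$$\frac12+\sum_{k\ge1}S_k\cos k\omega=\frac{\cos m\omega-\cos(m+K)\omega}{4K\sin^2(\omega/2)}\ge-\frac{\sin^2(m\omega/2)}{2K\sin^2(\omega/2)}\ge-\frac{m^2}{2K}.$$

So $\chi\le\frac12+\frac{m^2}{2K}$, and $K=m^2$ gives part 2. A distribution with nonincreasing probabilities is a mixture of the uniform distributions with $m=0$. The sum in (7) is linear in the distribution, which gives part 1. ∎

## Appendix D. Uniform Arrivals

**Proof of Theorem 5.** Let $q_j^t$ be the pending gradient of client $j$, so that $q_j^0=g_j(w^0)$. Define

$$\Sigma^t=\sum_jq_j^t,\qquad\bar w^t=w^t-\eta\Sigma^t,\qquad V_t=U(\bar w^t)+\eta\kappa\|\Sigma^t\|^2.$$

Since $\eta\kappa\|\Sigma^t\|^2=\lambda\|w^t-\bar w^t\|^2$, the definition of $U$ gives $V_t\ge F(w^t)$. Let $M=\max_{t\le T}\mathbb EV_t<\infty$.

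Fix $t$ and drop it from the notation. Write $\mathbb E_j$ for the average over the arriving client $j$. If $j$ arrives, its new gradient is

$$a_j=g_j(w-\eta q_j)\in\partial F_j\big(\bar w+\eta(\Sigma-q_j)\big).$$

The new state has $\bar w^+=\bar w-\eta a_j$ and $\Sigma^+=\Sigma-q_j+a_j$.

Let $u=\nabla U(\bar w)$ and $v=\bar w+u/(2\lambda)$. The sum rule for concave functions gives $u=\mathbb E_ju_j$ with $u_j\in\partial F_j(v)$. Apply (10) to $F_j$ with the vectors $u_j$ and $a_j$. Expanding as in Lemma 1 and averaging over $j$ gives

$$\mathbb E_j\langle u,a_j\rangle\ge\tfrac12\|u\|^2+2\kappa\,\mathbb E_j\Big[\langle u_j-u,q_j\rangle+\langle a_j,\Sigma-q_j\rangle-\kappa\|\Sigma-q_j\|^2\Big].$$

We substitute the identities

$$2\langle a_j,\Sigma-q_j\rangle=\|\Sigma^+\|^2-\|\Sigma-q_j\|^2-\|a_j\|^2,$$

$$\mathbb E_j\|\Sigma-q_j\|^2=\Big(1-\frac2n\Big)\|\Sigma\|^2+\mathbb E_j\|q_j\|^2.$$

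Since $\kappa\le1/(2n)$, we have $(1+2\kappa)(1-2/n)\le1-1/n$. Smoothness of $U$ and Young's inequality then give

$$\mathbb E_jV^+\le V-\frac\eta2\|u\|^2-\frac{\eta\kappa}n\|\Sigma\|^2+\eta\kappa\,\mathbb E_j\big[2\|a_j\|^2+3\|q_j\|^2+\|u_j-u\|^2\big].\tag{17}$$

It remains to bound the three second moments. By (8), $U(\bar w)=F(v)-\|u\|^2/(4\lambda)\ge F(v)/2$. Hence

$$\mathbb E_j\|u_j-u\|^2\le2\lambda F(v)\le4\lambda V.$$

By (8) and (9),

$$\mathbb E_j\|a_j\|^2\le4\lambda F(w)+\tfrac12\mathbb E_j\|q_j\|^2.$$

The quantity $m_t=\frac1n\sum_j\mathbb E\|q_j^t\|^2$ satisfies $m_0\le2\lambda M$ and $m_{t+1}=(1-\frac1n)m_t+\frac1n\mathbb E\|a_{i_t}\|^2$. By induction, both $m_t$ and $\mathbb E\|a_{i_t}\|^2$ are at most $8\lambda M$. The last term of (17) therefore has expectation at most $44\kappa^2M\le M/(2T)$.

Initially, $\lambda\|\eta\Sigma^0\|^2\le2\kappa^2n^2\Delta\le\Delta/2$. Lemma 1 and (9) then give $V_0\le6\Delta$. Summing (17) gives first $M\le12\Delta$, and then

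$$\sum_{t<T}\mathbb E\Big[\frac\eta2\|\nabla U(\bar w^t)\|^2+\frac{\eta\kappa}n\|\Sigma^t\|^2\Big]\le12\Delta.$$

Finally, $\|\nabla U(w^t)\|^2\le2\|\nabla U(\bar w^t)\|^2+8\kappa^2\|\Sigma^t\|^2$, and $8\kappa^2\le4\kappa/n$. Hence $\mathcal E_T\le48\Delta/(\eta T)$, which implies the claim. ∎
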